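# Near-Optimal Evaluation Counts for Each Level of a Regular Nonconvex Multilevel Optimization Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multilevel (lexicographic) problem, each level either imposes a block of equality constraints or minimizes a function over the set left by the earlier levels. We determine how often each level must be evaluated to find an $\epsilon$-stationary point. We assume bounded derivatives, uniformly full-rank constraints, and an error bound at each intermediate minimization. The final objective may be nonconvex.

Suppose that level $k$ has Hölder smoothness $\sigma_k$, that an evaluation returns its derivatives of order less than $\sigma_k$, and that $d_k$ minimizations occur from level $k$ onward. Assume $\alpha_k=\sigma_k-d_k>0$. In high dimension, every randomized algorithm needs $\epsilon^{-1-1/\alpha_k}$ evaluations of level $k$ in the worst case, up to a polylogarithmic factor. This holds even if all other levels are known. If every $\alpha_k\ge1$, one deterministic algorithm, with a separate model and trust region for each level, attains these exponents at all levels simultaneously. For arbitrary positive $\alpha_k$, it attains the optimal exponent for the total count.

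# 1 Preliminaries

The subject of this paper is the following problem.

**Problem MLO:**
$$\text{minimize } f_M(x)\quad\text{subject to } x\in S_{M-1}.$$

Here $S_0=\mathbb R^n$, and each level $k<M$ is of one of two types:

- a *constraint level*, where $f_k$ is vector-valued and $S_k=\{x\in S_{k-1}: f_k(x)=0\}$;
- an *optimization level*, where $f_k$ is scalar and $S_k=\operatorname{argmin}_{S_{k-1}}f_k$.

Level $M$ counts as an optimization level.

Alexandrov [1] gave a globally convergent multilevel method for the case in which all levels before the last are constraints. Her thesis closes by proposing the general problem, and it names two obstacles: describing the feasible set and recognizing optimality. It also leaves open how the separate trust region radii should be chosen. In the design problems that motivate the thesis, the levels come from different expensive codes, so the number of calls to each one matters.

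This chapter states the result and its background. Chapter 2 presents the algorithm, and Chapter 3 bounds its cost. Chapter 4 proves the lower bounds. Chapter 5 lists what remains open.

## 1.1 General Introduction: The Cost of a Level

Let $S=S_{M-1}$, and let $d_k$ be the number of optimization levels among $k,\dots,M$. For scalar $f_k$, let $\operatorname{grad}f_k(x)$ be the projection of $\nabla f_k(x)$ onto the tangent space $T_xS_{k-1}$. The assumptions are read level by level, since Lemma 3.1 shows that those on the earlier levels make $S_{k-1}$ a manifold. Let $L,\Delta\ge1$ and $\mu>0$.

**AM1:** For each $k$, a real number $\sigma_k>d_k$ is given, and $p_k=\lceil\sigma_k\rceil-1$. On $\mathbb R^n$ we have $\|D^if_k\|\le L$ for $1\le i\le p_k$, and
$$\|D^{p_k}f_k(x)-D^{p_k}f_k(y)\|\le L\|x-y\|^{\sigma_k-p_k}.$$

**AM2:** For $k<M$, the set $S_k$ is nonempty, and the following holds at every $x\in S_{k-1}$. At a constraint level, $Df_k(x)$ restricted to $T_xS_{k-1}$ is onto, with nonzero singular values at least $\mu$. At an optimization level,
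$$\|\operatorname{grad}f_k(x)\|\ge\mu\min\{1,\operatorname{dist}(x,S_k)\}.$$

**AM3:** For the starting point $x_0$, some $\bar x\in S$ satisfies $\|x_0-\bar x\|\le\Delta$ and $f_M(\bar x)-\inf_Sf_M\le\Delta$.

The rank condition corresponds to the one in [1]. The error bound is its counterpart for a minimization, and is locally equivalent to the Polyak–Łojasiewicz (PL) inequality [13].

An *$\epsilon$-solution* is a point within distance $\epsilon$ of some $\hat x\in S$ with $\|\operatorname{grad}f_M(\hat x)\|\le\epsilon$. An *evaluation of level $k$* returns $f_k$ and its derivatives of order at most $p_k$ at one point. Put
$$\alpha_k=\sigma_k-d_k,\qquad \alpha_*=\min_k\alpha_k .$$

**Theorem 1.1** Fix $M$, the types of the levels, and numbers $\sigma_k>d_k$.

(a) Under AM1–AM3, for $0<\epsilon\le1$, Algorithm 2.2 returns an $\epsilon$-solution after at most $C\Delta\epsilon^{-1-1/\alpha_*}$ evaluations in total. If $\alpha_*\ge1$, then for every $k$ it evaluates level $k$ at most
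$$C\Delta\,\epsilon^{-1-1/\alpha_k}$$
times. The constant $C$ depends only on $M$, the $\sigma_j$, $L$ and $\mu$.

(b) There are $L_0$ and $C$, depending only on $M$ and the $\sigma_j$, with the following property. For each $k$ and all sufficiently small $\epsilon$, there is a family of $C^\infty$ problems in a dimension $n\le\epsilon^{-C}$. They differ only in $f_k$ and satisfy AM1–AM3 with $L=L_0$, $\mu=1/4$, $\Delta=1$ and $x_0=0$. Every randomized algorithm that evaluates level $k$ at most
$$\epsilon^{-1-1/\alpha_k}\big/\log^C(1/\epsilon)$$
times fails to return an $\epsilon$-solution, with probability at least $3/4$, on some member of the family. This remains true if evaluations return derivatives of all orders.

The theorem and its proof have the following consequences.

1. If the $\sigma_k$ are integers, so that the highest derivatives are Lipschitz, then $\alpha_*\ge1$ automatically. Every level then has its optimal exponent in the same run. Extra work on one level cannot lower the exponent of another.
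2. The cost of a level depends on what follows it. With three optimization levels and Lipschitz third derivatives, the optimal exponents are $2$, $3/2$ and $4/3$. If the first two levels are constraints, all three exponents are $4/3$.
3. For the equality constrained problem of [1] with all $\sigma_k\ge2$, block $k$ has exponent $\sigma_k/(\sigma_k-1)$, whatever the order of the blocks.
4. Feasibility and stationarity are described by explicit equations in the derivatives of $f_k$ up to order $d_k$. No smaller order suffices to recognize stationarity (Lemma 3.1 and Corollary 4.1).

## 1.2 Historical Background

### 1.2.1 One Level and Constraints

For $M=1$ and Lipschitz $p$-th derivatives, the optimal count has order $\epsilon^{-(p+1)/p}$. The upper bound is due to Birgin et al. [2], and the lower bound to Carmon, Duchi, Hinder and Sidford [5]. Cartis, Gould and Toint [6] treat Hölder derivatives and constraints.

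Our sweep through nested null spaces comes from Brent [3] and Alexandrov [1]. Reusing old derivatives is also an established idea [3, 10]. Separate counts for the parts of a convex problem appear in Lan's gradient sliding [12].

### 1.2.2 Several Optimization Levels

For two levels, a PL lower level with Lipschitz Hessian allows bounds of order $\epsilon^{-2}$, up to logarithms [9, 17]. For a strongly convex lower level with one more derivative, the exponent improves to $7/4$ [8]. The lower bounds in [7, 11] concern first-order oracles and the condition number. Cao et al. [4] drop regularity for two levels, using a different notion of stationarity.

For more levels, Shafiei, Kungurtsev and Mareček [14] study convex nested solution sets. Wang and Ma [16] obtain the exponent $2$ for compositions of uniquely defined responses. There each inner problem receives the preceding response as a parameter, and the required smoothness does not grow with depth.

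We know of no earlier matching bounds for the individual levels of Problem MLO.

## 1.3 Theoretical Background and Notation

We quote one result, from Rebjock and Boumal [13, Proposition 2.4 and Theorem 2.16].

**Lemma 1.1** Let $F$ be $C^p$, $p\ge2$, on an open subset of a Euclidean space, and let $Z$ be its set of minimizers. If $\|\nabla F(x)\|\ge c\operatorname{dist}(x,Z)$ near $x_*\in Z$ for some $c>0$, then $Z$ is a $C^{p-1}$ submanifold near $x_*$.

Norms are Euclidean norms or the induced multilinear norms. A *constant* depends only on $M$, the $\sigma_j$, $L$ and $\mu$. In particular, it does not depend on any dimension. The letter $C$ and the symbol $O(\cdot)$ refer to such constants. We put $\nu=\min\{1,\alpha_*\}$.

# 2 Multilevel Algorithm for Problem MLO

## 2.1 Residuals and Projectors

Let $g=(g_1,\dots,g_M)$ be either $f=(f_1,\dots,f_M)$ or a collection of models of it. Starting from $P_0=I$, define the following fields, which are functions of $x$. For $k\le M$, let
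$$E_k=\begin{cases}g_k&\text{at a constraint level,}\\ P_{k-1}\nabla g_k&\text{at an optimization level.}\end{cases}$$
For $k<M$, let
$$A_k=DE_k\,P_{k-1},\qquad H_k=A_k^TA_k+\mu^2(I-P_{k-1}).$$
Let $P_k$ be the spectral projector of $H_k$ for the eigenvalues below $\mu^2/2$, and put
$$B_k=(H_k+P_k)^{-1}(I-P_k)A_k^T,\qquad P=P_{M-1}.$$
Thus $B_k$ is a truncated pseudoinverse of $A_k$. At an optimization level, $DE_k$ contains the derivative of $P_{k-1}$, which is why such a level consumes a derivative. Chapter 3 shows that all these derivatives exist wherever they are used.

The matrix $H_k$ commutes with $P_{k-1}$ and equals $\mu^2I$ on its null space. Hence the range of $P_k$ lies in that of $P_{k-1}$, and
$$B_kA_k=P_{k-1}-P_k,\qquad \operatorname{range}B_k\subset\operatorname{range}(P_{k-1}-P_k).\tag{2.1}$$

The *sweep* at $x$ is $s=s_1+\dots+s_{M-1}$, where
$$s_k=-B_k\big(E_k+DE_k\,(s_1+\dots+s_{k-1})\big).\tag{2.2}$$
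By (2.1), the substeps are mutually orthogonal and $Ps=0$.

## 2.2 The Statement of the Algorithm

To *refresh* level $k$ means to set its center $y_k$ to the current point, evaluate the level there, and let $g_k$ be the Taylor polynomial of degree $p_k$. Put
$$\gamma_k=\max\Big\{\frac1{\alpha_k},\ \frac1{\nu(1+\alpha_k)}\Big\}.$$
The small constants $\kappa$ and $\epsilon_0$ are fixed in Chapter 3.

**Algorithm 2.1** Multilevel Descent from a Nearly Feasible Point

Given $x$ and $\epsilon$, set $\theta=\kappa\epsilon$, $h=\theta^{1/\nu}$ and $\delta_k=\kappa\theta^{\gamma_k}$.

1. Repeat $\lceil\log_2(1/h)\rceil$ times: refresh all levels, compute the sweep $s$, and set $x\leftarrow x+s$.
2. Refresh all levels.
3. **Outer Loop:**
   - Refresh each level $k$ for which $\|x-y_k\|>\delta_k$.
   - Compute $s$ and $E_M$ at $x$ from the models $g$.
   - If $\|E_M\|\le\epsilon/2$, return $x$.
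   - Otherwise set $x\leftarrow x+s-hE_M/\|E_M\|$ and repeat.

A nearly feasible point is found by adding the levels one at a time.

**Algorithm 2.2** Multilevel Algorithm for Problem MLO

1. Set $x=x_0$. For $j=1,\dots,M-1$, update $x$ by Algorithm 2.1, with tolerance $\epsilon_0$, applied to the problem with levels $1,\dots,j-1$ and objective $\bar f_j$. Here $\bar f_j=f_j$ at an optimization level, and $\bar f_j=(1+\|f_j\|^2)^{1/2}$ at a constraint level.
2. Apply Algorithm 2.1, with tolerance $\epsilon$, to the whole problem.

# 3 Global Convergence Theory

## 3.1 Basic Ingredients of the Proof

We first identify the fields of Section 2.1 on the feasible set and show that they are stable under model errors. We then show that each step decreases the objective, measured at a nearest feasible point, in proportion to its length. This bounds the length of the whole path. Dividing that length by $\delta_k$ bounds the number of evaluations of level $k$. Assumptions AM1–AM3 hold throughout the chapter.

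## 3.2 Technical Lemmas

The first lemma describes the feasible set.

**Lemma 3.1** Take $g=f$. For $k<M$, the set $S_k$ is a closed $C^{d_{k+1}}$ submanifold, and
$$S_k=\{x\in S_{k-1}:E_k(x)=0\}.$$
Near $S_k$, the field $E_k$ is $C^{d_{k+1}}$ and $P_k$ is $C^{d_{k+1}-1}$. On $S_k$, the matrix $H_k$ has no eigenvalue in $(0,\mu^2)$, and $P_k$ projects onto the tangent space. In particular, $E_M=\operatorname{grad}f_M$ on $S$.

**Proof:** We use induction on $k$. At a constraint level, $d_{k+1}=d_k$, and the implicit function theorem shows that $S_k$ is a $C^{d_k}$ submanifold. At an optimization level, $d_{k+1}=d_k-1\ge1$. There we apply Lemma 1.1 in a $C^{d_k}$ chart of $S_{k-1}$. Since $E_k=\operatorname{grad}f_k$ on $S_{k-1}$, AM2 identifies $S_k$ with the zero set of $E_k$ in $S_{k-1}$. In both cases $S_k$ is closed and $E_k$ has the stated smoothness.

Let $x\in S_k$. Since $E_k$ vanishes on $S_k$, the matrix $A_k$ vanishes on $T_xS_k$. Let $v\in T_xS_{k-1}$ be orthogonal to $T_xS_k$. We claim that $\|A_kv\|\ge\mu\|v\|$. At a constraint level this is AM2. At an optimization level, take a curve $c$ in $S_{k-1}$ with $c(0)=x$ and $c'(0)=v$. Then
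$$E_k(c(t))=tA_kv+o(t),\qquad \operatorname{dist}(c(t),S_k)=|t|\|v\|+o(t),$$
and AM2 gives the claim.

So $H_k(x)$ has null space $T_xS_k$, and its other eigenvalues are at least $\mu^2$. Near $x$ we therefore have
$$P_k=\frac1{2\pi i}\oint_{|\zeta|=\mu^2/2}(\zeta I-H_k)^{-1}d\zeta,\tag{3.1}$$
which is as smooth as $H_k$. □

To compare models with the true functions, consider pairs $\mathbf a=(g,x)$ with $g_k\in C^{d_k}$. For $\mathbf a'=(g',x')$, put
$$|\mathbf a-\mathbf a'|=\max_k\ \max_{0\le i\le d_k}\|D^ig_k(x)-D^ig'_k(x')\|.$$
Define $|\mathbf a-\mathbf a'|_-$ in the same way, with $i\le d_k-1$. By AM1,
$$|(f,x)-(f,x')|\le L\|x-x'\|^\nu\qquad\text{if }\|x-x'\|\le1.\tag{3.2}$$

The next lemma gives stability. It matters that the residuals $E_k$, $k<M$, need one derivative fewer than the other fields.

**Lemma 3.2** There is a constant $\eta_0>0$ with the following property. Let $\hat x\in S$, and let $\mathbf a,\mathbf a'$ be within $\eta_0$ of $(f,\hat x)$. Then the fields of Section 2.1 are defined at both pairs, and:

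1. $E_M$ and, for $k<M$, the matrices $DE_k,P_k,B_k$ have norm at most $C$. Their values at the two pairs differ by at most $C|\mathbf a-\mathbf a'|$.
2. For $k<M$, the field $E_k$ is $C^1$ near each base point. Its two values differ by at most $C|\mathbf a-\mathbf a'|_-$.

**Proof:** Call a field *tame of order $e$* if, for all such pairs:

- it is $C^e$ near the base points;
- its derivatives of order at most $e$ are bounded there by $C$ and differ by at most $C|\mathbf a-\mathbf a'|$;
- those of order at most $e-1$ differ by at most $C|\mathbf a-\mathbf a'|_-$.

Sums, transposes and products preserve tameness, by the Leibniz rule. Differentiation lowers the order by one. Inversion preserves tameness when the inverses are bounded by a constant, because
$$D(X^{-1})=-X^{-1}(DX)X^{-1},\qquad X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}.$$

At an optimization level, $\nabla g_k$ is tame of order $d_k-1$. At a constraint level, $g_k$ is tame of order $d_k$, since $f_k(\hat x)=0$.

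Let $k<M$, and suppose that $P_{k-1}$ is tame of order $d_k-1$. Then $E_k$ is tame of order $d_{k+1}$, and $A_k,H_k$ are tame of order $d_{k+1}-1\ge0$. Compare each pair with $(f,\hat x)$ and use Lemma 3.1. After reducing $\eta_0$, the spectrum of $H_k$ lies within $\mu^2/4$ of $\{0\}\cup[\mu^2,\infty)$.

Thus (3.1) applies, with resolvents of norm at most $4/\mu^2$. So $P_k$ is tame of order $d_{k+1}-1$. The same holds for $B_k$, since $H_k+P_k\succeq\min\{1,\mu^2/2\}I$. This completes the induction. Finally, $E_M=P\nabla g_M$ is tame of order $0$. □

## 3.3 The Behavior of the Step

The sweep nearly cancels the normal part of a displacement from $S$. In this section, a hat on a field denotes its value at $(f,\hat x)$.

**Lemma 3.3** There is a constant $\eta_1>0$ with the following property. Let $\hat x\in S$, $x=\hat x+v$, and $\|v\|^\nu\le\eta\le\eta_1$. Suppose that $|(g,x)-(f,x)|\le\eta$ and $|(g,x)-(f,x)|_-\le\omega$. Then the sweep for $g$ at $x$ satisfies
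$$\|v+s-\hat Pv\|\le C(\eta\|v\|+\omega).$$

**Proof:** Take $\eta_1=\min\{1,\eta_0/(1+L)\}$, and write $e=\eta\|v\|+\omega$. By (3.2), Lemma 3.2 applies to $(g,x)$ and to $(f,y)$ for every $y$ on the segment from $\hat x$ to $x$. Integrating along that segment gives $E_k(f,x)=D\hat E_kv+O(\eta\|v\|)$. Both parts of Lemma 3.2 now give $E_k=DE_kv+O(e)$ at $(g,x)$.

Put $w_k=v+s_1+\dots+s_k$. By (2.2),
$$w_k=(I-B_kDE_k)w_{k-1}+O(e).$$
We have $w_0=\hat P_0v$. If $w_{k-1}=\hat P_{k-1}v+O(e)$, then Lemma 3.2 and (2.1) give
$$w_k=(\hat P_{k-1}-\hat B_k\hat A_k)v+O(e)=\hat P_kv+O(e).$$
The case $k=M-1$ is the assertion. □

Take $g=f$ and $x\in S$, so that $s=0$. Lemmas 3.2 and 3.3 then give, for $x,\hat x\in S$,
$$\|P(f,x)-\hat P\|\le C\|x-\hat x\|^\nu,\qquad \|(I-\hat P)(x-\hat x)\|\le C\|x-\hat x\|^{1+\nu}.\tag{3.3}$$
For distant points these inequalities hold trivially after enlarging $C$.

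The following lemma accounts for one pass of the outer loop.

**Lemma 3.4** Let $\kappa$ be a sufficiently small constant. Suppose that a pass begins with $\operatorname{dist}(x,S)\le h$. If it returns $x$, then $x$ is an $\epsilon$-solution. Otherwise the new point $x_+$ satisfies
$$\operatorname{dist}(x_+,S)\le h,\qquad\|x_+-x\|\le Ch,\qquad f_M(\hat x_+)\le f_M(\hat x)-\epsilon h/4,$$
where $\hat x,\hat x_+$ are any nearest points of $S$ to $x,x_+$.

**Proof:** The constants in this proof do not depend on $\kappa$. After the refreshes, Taylor's theorem gives $\|D^i(g_k-f_k)(x)\|\le L\delta_k^{\sigma_k-i}$ for $i\le d_k$. By the choice of $\delta_k$, Lemma 3.3 applies with $\eta=L\theta$ and $\omega=L\kappa h$. The vector $v=x-\hat x$ satisfies $\hat Pv=0$, so
$$\|v+s\|\le C\kappa h.\tag{3.4}$$
Lemma 3.2 gives $\|E_M-\operatorname{grad}f_M(\hat x)\|\le C\theta\le\epsilon/2$. Since $h\le\epsilon$, a returned point is an $\epsilon$-solution.

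Otherwise put $u=-E_M/\|E_M\|$, $v_+=x_+-\hat x_+$ and $z=\hat x_+-\hat x$. Then
$$z+v_+=v+s+hu.\tag{3.5}$$
The right side equals $x_+-\hat x$ and is $O(h)$. Hence $v_+$, $z$ and $x_+-x$ are $O(h)$.

Recall that $h^\nu=\theta$. By Lemma 3.2 and (3.3), the model projector $P$ differs by $O(\theta)$ from the tangent projectors at $\hat x$ and $\hat x_+$. It follows, again with (3.3), that $Pv$, $Pv_+$ and $(I-P)z$ are $O(\theta h)$. Also $Ps=0$ and $Pu=u$. Applying $P$ to (3.5) therefore yields
$$z=hu+O(\theta h).$$
Now (3.4) and (3.5) give $\|v_+\|\le C\kappa h\le h$. Finally,
$$f_M(\hat x_+)-f_M(\hat x)=h\,\nabla g_M(x)^Tu+O(\theta h)=-h\|E_M\|+O(\kappa\epsilon h)\le-\epsilon h/4 .$$
This proves the lemma. □

## 3.4 The Global Convergence Theorem

**Theorem 3.1** For a sufficiently small constant $\epsilon_0$ and all $0<\epsilon\le1$, Algorithm 2.2 returns an $\epsilon$-solution and evaluates level $k$ at most $C\Delta\epsilon^{-1-\gamma_k}$ times.

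**Proof:** First consider Algorithm 2.1, started within $C\Delta$ of $\bar x$ and within a small constant distance $\rho_0$ of $S$. With fresh models, Lemma 3.3 gives
$$\operatorname{dist}(x+s,S)\le C\operatorname{dist}(x,S)^{1+\nu}\le\tfrac12\operatorname{dist}(x,S),\qquad \|s\|\le2\operatorname{dist}(x,S).$$
So Step 1 moves the point by $O(1)$ and ends within $h$ of $S$. At that stage $f_M(\hat x)-\inf_Sf_M\le C\Delta$, by AM1 and AM3.

By Lemma 3.4, the outer loop takes at most $C\Delta/(\epsilon h)$ steps, of total length at most $C\Delta/\epsilon$. Between consecutive refreshes of level $k$ in this loop, the path has length greater than $\delta_k$. The number of evaluations of level $k$ is thus at most
$$C\log(2/\epsilon)+\frac{C\Delta}{\epsilon\delta_k}\le C\Delta\epsilon^{-1-\gamma_k}.$$

Now consider stage $j$ of Step 1 in Algorithm 2.2. Its problem satisfies AM1 and AM2, with a larger constant $L$ and with numbers $d_i$ no larger than before. The point $\bar x$ is one of its global minimizers. Choose $\rho_0$ and $\kappa$ to work for all stages. Suppose the stage starts within $\rho_0$ of $S_{j-1}$ and within $C\Delta$ of $\bar x$, as is true for $j=1$.

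By the argument above, the stage uses $O(\Delta)$ evaluations and moves by $O(\Delta)$. It ends within $\epsilon_0$ of a point $\hat x\in S_{j-1}$ with $\|\operatorname{grad}\bar f_j(\hat x)\|\le\epsilon_0$.

Let $\epsilon_0\le\mu/2$. At an optimization level, AM2 gives $\operatorname{dist}(\hat x,S_j)\le\epsilon_0/\mu$. At a constraint level, it gives $\|f_j(\hat x)\|\le2\epsilon_0/\mu$. In that case, minimize $\|f_j(y)\|+\frac\mu2\|y-\hat x\|$ over $y\in S_{j-1}$. A minimizer has $f_j(y)=0$, since elsewhere the first term has tangential gradient of norm at least $\mu$. Thus $\operatorname{dist}(\hat x,S_j)\le4\epsilon_0/\mu$.

If $\epsilon_0(1+4/\mu)\le\rho_0$, the next stage starts as required. Induction over the stages finishes the proof. □

We always have $\gamma_k\le1/\alpha_*$, and $\gamma_k=1/\alpha_k$ when $\alpha_*\ge1$. This proves Theorem 1.1(a).

# 4 Lower Bound Theory

## 4.1 Basic Ingredients of the Proof

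Fix the level $k$. We want the objective on $S$ to be a difficult function $\phi$ of smoothness only $1+\alpha_k$, while $f_k$ has smoothness $d_k+\alpha_k$. So each intervening minimization must produce a solution set that is one derivative rougher than its objective. The function $(t-\phi)^2$ has the graph of $\phi$ as its solution set, but it is no smoother than $\phi$.

We instead use coarser versions of $\phi$ farther from the graph, in the spirit of Whitney's extension and the regularized distance [15, Chapter VI]. Averaging $\phi$ over large neighborhoods could reveal its hidden directions. We therefore build $\phi$ from pieces at different scales, each of which reveals at most one new direction per evaluation. The use of a chain of variables, a random rotation and a bounded change of variables follows [5]. The nested chain and the lifting are the additional ingredients.

In this chapter, constants depend only on $M$ and the $\sigma_j$.

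## 4.2 Technical Lemmas

Let $m=p_k+1$. For a smooth scalar function $\psi$, define pointwise
$$|\psi|_r=\sum_{i=0}^m\frac{r^i}{i!}\|D^i\psi\|.$$
The Leibniz rule gives $|\psi\psi'|_r\le|\psi|_r|\psi'|_r$.

Fix scales $0<r_0\le\dots\le r_J\le1$. A sum $\phi=\sum_{j=0}^J\psi_j$ of smooth functions has *grade $\beta$ and size $\lambda$* if
$$|\psi_j|_{r_j}\le\lambda_jr_j^\beta\ \text{ everywhere},\qquad \sum_j\lambda_j\le\lambda .$$
For $\beta\ge1$, this implies $|\phi|\le\lambda$ and $\|\nabla\phi\|\le\lambda$. For $\beta=\sigma_k$, it implies the bounds in AM1 with constant $C\lambda$. Indeed, with $\tau=\sigma_k-p_k\in(0,1]$,
$$\|D^{p_k}\psi_j(x)-D^{p_k}\psi_j(y)\|\le C\lambda_j\min\{r_j^\tau,\ r_j^{\tau-1}\|x-y\|\}\le C\lambda_j\|x-y\|^\tau.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. The *lift* of $\phi$ in a new variable $t$ is $\tilde\phi=\sum_j\tilde\psi_j$, where
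$$w_j=t-\sum_{i>j}\psi_i,\qquad \tilde\psi_j=\chi(w_j/r_j)\,\psi_j\,(\psi_j-2w_j).\tag{4.1}$$
The next lemma shows that lifting gains a derivative.

**Lemma 4.1** Let $\phi$ have grade $\beta\ge1$ and size $\lambda$, where $\lambda$ is at most a small constant. Then $\tilde\phi$ has grade $\beta+1$ and size $C\lambda$. Let $q$ be smooth and convex, with $q(t)=t^2$ on $[-2,2]$. Then $F=q(t)+\tilde\phi$ vanishes where $t=\phi$, and
$$\operatorname{sign}(t-\phi)\,\partial_tF\ge\min\{1,|t-\phi|\}.\tag{4.2}$$

**Proof:** For $l>j$ and $1\le i\le m$, we have $r_j^{i-1}\|D^i\psi_l\|\le i!\lambda_l$. Hence $\|D^i(w_j/r_j)\|\le Cr_j^{-i}$. By the chain rule, both $\chi(w_j/r_j)$ and $(w_j/r_j)\chi(w_j/r_j)$ have $|\cdot|_{r_j}\le C$. Since $|\psi_j|_{r_j}\le\lambda_jr_j^\beta\le r_j$, we obtain
$$|\tilde\psi_j|_{r_j}\le C\lambda_jr_j^{\beta+1}.$$

Put $w=t-\phi=w_{-1}$. Then $|w_j-w|\le\lambda r_j\le r_j/2$. When $w=0$, every cutoff in (4.1) equals $1$, so $\tilde\psi_j=w_{j-1}^2-w_j^2$. Also $q(t)=w_J^2$. The sum telescopes to $F=w^2=0$.

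For general $w$, we have $\partial_t\tilde\psi_j=-2\psi_j$ whenever $|w_j|\le r_j$. For the other indices, $r_j\le2\min\{1,|w|\}$ and $|\partial_t\tilde\psi_j+2\psi_j|\le C\lambda_jr_j$. Summing, and using $2\phi=q'(\phi)$, gives
$$\partial_tF=q'(t)-q'(\phi)+O(\lambda\min\{1,|w|\}).$$
The difference $q'(t)-q'(\phi)$ has the sign of $w$ and magnitude at least $2\min\{1,|w|\}$. This proves (4.2). □

We now place a given $\phi(z)$ in a multilevel problem with variables $x=(t_1,\dots,t_{M-1},z)$. Fix $q$ as above and affine for $|t|\ge3$. Let $W(z)$ be smooth, with derivatives of orders $1,\dots,\max_jp_j+1$ bounded by a constant.

Put $\phi_M=\phi$. For $j=M-1,\dots,k$, let $\phi_j=\phi_{j+1}$ at a constraint level, and let $\phi_j$ be the lift of $\phi_{j+1}$ in $t_j$ at an optimization level. Define
$$\tau_j=\begin{cases}0,&j<k,\\ \phi_k,&j=k,\\ t_{j-1},&j>k,\end{cases}\qquad
f_j=\begin{cases}t_j-\tau_j&\text{at a constraint level},\\ q(t_j)+\tau_j&\text{at an optimization level }j<M,\\ \tau_M+W(z)&\text{for }j=M.\end{cases}\tag{4.3}$$
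Only $f_k$ depends on $\phi$.

**Lemma 4.2** Let $\phi$ have grade $1+\alpha_k$ and size $\lambda$, a sufficiently small constant. Then (4.3) satisfies AM1 with a constant $L_0$, and AM2 with $\mu=1/4$. The set $S$ is a graph over $z$. On $S$,
$$f_M=\phi+W,\qquad\|\operatorname{grad}f_M\|\ge\tfrac12\|\nabla(\phi+W)\|.$$

**Proof:** There are $d_k-1$ lifts, so $\phi_k$ has grade $\sigma_k$ and size $C\lambda$. This gives AM1. The levels $j<k$ set $t_j=0$ and clearly satisfy AM2.

For $j\ge k$, we claim that $S_{j-1}$ is a graph over $(t_j,\dots,t_{M-1},z)$ on which $\tau_j=\phi_j$. This holds for $j=k$. Suppose that it holds for some $j<M$. On $S_{j-1}$, the function $f_j$ is then either $t_j-\phi_{j+1}$ or $q(t_j)+\tilde\phi_{j+1}$. By Lemma 4.1, in both cases $S_j$ is cut out by $t_j=\phi_{j+1}$. This proves the claim.

Each graph parametrization is a composition of at most $M$ maps with Lipschitz constant at most $1+C\lambda$. For small $\lambda$, it is therefore $2$-Lipschitz. So a tangential gradient has at least half the norm of the gradient in graph coordinates, and
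$$\operatorname{dist}(x,S_j)\le2|t_j-\phi_{j+1}|\qquad\text{on }S_{j-1}.$$
Together with (4.2), these facts give AM2 and the last assertion. □

## 4.3 The Nested Chain

Let $e(y)=\tanh(y/2)$, so that $e'\ge1/5$ on $[-2,2]$. Let $b$ be the smooth even function that is $0$ on $[0,1]$, is $1$ on $[2,\infty)$, and satisfies
$$b(y)=\Big(1+\exp\Big(\frac1{y-1}-\frac1{2-y}\Big)\Big)^{-1}\qquad(1<y<2).$$
Differentiation gives $|b'|\ge8b(1-b)$. Put $\bar b(y)=\operatorname{sign}(y)b(y)$, so that $\bar b'=|b'|$.

Fix integers $K_1,\dots,K_J\ge2$. Set $K_0=K_{J+1}=1$, $Q_{-1}=Q_0=1$, $Q_j=K_1\cdots K_j$, and $a_j=4^jQ_j$.

A *block of height $0$* is a single variable $o$. A *block of height $j$* is a list $(y^1,\dots,y^K,o)$, where $K=K_j$, the $y^l$ are blocks of height $j-1$, and $o$ is a new variable. We call $o$ the *output* of the block and give it height $j$. Let $o_l$ be the output of $y^l$. The weights
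$$G_l=(1-b(o_l))\prod_{i<l}b(o_i)\quad(l\le K),\qquad G_{K+1}=\prod_{i\le K}b(o_i)$$
are nonnegative and sum to $1$. Define $\Psi_{00}=e(o)$ and, on a block of height $j\ge1$,
$$\Psi_{jj}=a_{j-1}\Big(G_{K+1}e(o)+3\sum_{l=1}^K\bar b(o_l)\Big),\qquad
\Psi_{ji}=\sum_{l=1}^KG_l\Psi_{j-1,i}(y^l)\quad(i<j).$$
Put $\Phi_j=\sum_{i\le j}\Psi_{ji}$. Number the scalar variables of a block as $y_1,y_2,\dots$ in the order listed.

The following lemma says that the variables appear one at a time, and that there is no stationary point until the last one moves.

**Lemma 4.3** On a block of height $j$:

1. On the set where $|y_v|<1$ for all $v\ge t$, no $\Psi_{ji}$ depends on a variable $y_v$ with $v>t$.
2. If $|o|\le2$, then some variable $y_v$, of some height $i$, satisfies
$$|y_v|\le2,\qquad \partial_v\Phi_j\ge8^{-j}\frac{Q_{i-1}}{5K_{i+1}}.$$

**Proof:** Both statements hold for $j=0$. We argue by induction on $j$.

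For the first, there is nothing to prove if $y_t=o$. Otherwise $y_t$ lies in some $y^l$. On the given set, $b(o_i)=\bar b(o_i)=0$ for $i\ge l$, and $G_i=0$ for $i>l$. Later variables can then enter only through $\Psi_{j-1,i}(y^l)$, and the induction hypothesis excludes this.

For the second, we also prove that $|\Phi_j|\le a_j$ and that all partial derivatives of $\Phi_j$ are nonnegative. We have
$$\Phi_j=\Big[\sum_{l\le K}G_l\Phi_{j-1}(y^l)+G_{K+1}a_{j-1}e(o)\Big]+3a_{j-1}\sum_{l\le K}\bar b(o_l).$$
The bracket is an average of numbers in $[-a_{j-1},a_{j-1}]$, so $|\Phi_j|\le a_j$. With those numbers held fixed, the bracket is affine in each $b(o_l)\in[0,1]$, with slope at most $2a_{j-1}$ in magnitude. Hence, for $y_v$ in $y^l$,
$$\partial_v\Phi_j\ge G_l\,\partial_v\Phi_{j-1}(y^l)+\begin{cases}a_{j-1}|b'(o_l)|&\text{if }y_v\text{ is }o_l,\\0&\text{otherwise.}\end{cases}\tag{4.4}$$
Also $\partial_o\Phi_j=a_{j-1}G_{K+1}e'(o)$. All partial derivatives are therefore nonnegative.

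Suppose that $|o|\le2$, and recall that $(1-1/K)^K\ge1/4$.

**Case 1:** $b(o_l)\ge1-1/K$ for all $l$. Then $\partial_o\Phi_j\ge a_{j-1}/20$, and $o$ is the required variable.

**Case 2:** There is a first $l$ with $b(o_l)<1-1/K$. Then $|o_l|<2$. If $b(o_l)\ge1/2$, then $|b'(o_l)|\ge4/K$, and (4.4) shows that $o_l$ is the required variable. If $b(o_l)<1/2$, then $G_l\ge1/8$. We then apply the induction hypothesis to $y^l$ and use (4.4). □

## 4.4 The Lower Bound Theorem

**Proof of Theorem 1.1(b):** Put $\beta=1+\alpha_k$ and $\vartheta=(1-1/\beta)/4$. Let $\lambda\le1/2$ be the constant of Lemma 4.2.

**Step 1: The scales.** Let $N\ge2$ be an integer, to be chosen below, and put $Q=2^N$. Define
$$N_0=0,\qquad N_j=\min\{N,\lfloor(1+\vartheta)N_{j-1}\rfloor+1\}.$$
Let $J$ be the first index with $N_J=N$, and put $K_j=2^{N_j-N_{j-1}}$. Then
$$Q_J=Q,\qquad 2\le K_j\le2Q_{j-1}^\vartheta\quad(1\le j\le J),\qquad J\le C\log N.\tag{4.5}$$
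For a large constant $C_0$, set
$$r_j=(Q_j/Q)^{1/\beta}\quad(0\le j\le J+1),\qquad \ell_i=C_0K_{i+1}r_{i+1}\quad(0\le i\le J).$$

A block of height $J$ has $T$ variables, where $Q\le T\le2Q$. Take orthonormal vectors $u_1,\dots,u_T\in\mathbb R^{n'}$ and a radius $R\ge1$. Define
$$\rho(z)=\chi(\|z\|/R)\,z,\qquad W(z)=\int_0^{\|z\|}b(2t/R)\,dt.$$
Their derivatives of each positive order are bounded independently of $R$ and $n'$, and $\|\rho\|\le2R$. For a variable $y_v$ of height $i$, put $y_v(z)=u_v^T\rho(z)/\ell_i$. Finally, let
$$\psi_j(z)=\xi\,\Psi_{Jj}(y(z)),\qquad\phi=\sum_{j=0}^J\psi_j,\qquad\xi=\frac{\lambda}{2\cdot8^JQ}.$$

**Step 2: The grade.** Let $y_v$ have height $i$, let $r\le r_{i+1}$, and let $\zeta$ be one of $b,1-b,\bar b,e$. For large $C_0$, the chain rule gives
$$|\zeta\circ y_v|_r\le|\zeta(y_v)|+\frac{Cr}{\ell_i}\le|\zeta(y_v)|+\frac1{4K_{i+1}}.$$
Consider a block of height $j\ge1$, with $K=K_j$ and $r\le r_j$. Put $X_{K+1}=1$ and $X_l=|1-b(o_l)|_r+|b(o_l)|_rX_{l+1}$. Then $X_l\le(1+\frac1{2K})\max\{1,X_{l+1}\}$. By submultiplicativity,
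$$\sum_{l=1}^{K+1}|G_l|_r\le X_1\le\Big(1+\frac1{2K}\Big)^K\le2 .$$
It follows that $|\Psi_{jj}|_{r_j}\le2a_j$, and this also holds for $j=0$. Each further height multiplies the bound by at most $2$. Hence
$$|\Psi_{Jj}|_{r_j}\le2\cdot4^JQ_j=2\cdot4^JQ\,r_j^\beta .$$
Since $J+1\le2^J$, the function $\phi$ has grade $\beta$ and size $\lambda$. So Lemma 4.2 applies.

All the $\psi_j$ vanish at $0$, so the origin is feasible and $f_M(0)=0$. Since $\phi+W\ge-\lambda$, AM3 holds with $\Delta=1$.

**Step 3: The location of the solutions.** If $\|z\|\ge R$, then $\|\nabla(\phi+W)\|\ge1-\lambda\ge1/2$. Suppose instead that $\|z\|<R$ and $|y_T(z)|\le2$. Take the variable $y_v$, of height $i$, from Lemma 4.3. By (4.5), $K_iK_{i+1}^3\le16\,Q_{i+1}^{1-1/\beta}$. Therefore
$$u_v^T\nabla\phi\ \ge\ \frac{\xi\,8^{-J}Q_{i-1}}{5K_{i+1}\ell_i}
=\frac{\xi\,8^{-J}Q^{1/\beta}}{5C_0}\cdot\frac{Q_{i+1}^{1-1/\beta}}{K_iK_{i+1}^3}
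\ \ge\ \Gamma:=\frac{\lambda\,Q^{1/\beta-1}}{160\,C_0\,64^J}.$$
Since $|u_v^Tz|\le2\ell_i$ and $\nabla W=0$ for $\|z\|\le R/2$, we have $|u_v^T\nabla W|\le4\ell_i/R$. Choose $R=8\max_i\ell_i/\Gamma$. Then
$$\|\nabla(\phi+W)(z)\|\ge\Gamma/2\qquad\text{whenever }|y_T(z)|\le2.\tag{4.6}$$

By (4.5), $\Gamma\ge cN^{-C_1}Q^{-\alpha_k/(1+\alpha_k)}$ for positive constants $c,C_1$. Let $N$ be the largest integer with
$$2^N\le\big(\epsilon\log^{C_1+1}(1/\epsilon)\big)^{-1-1/\alpha_k}.$$
For small $\epsilon$, we then have $\Gamma>4\epsilon$. Since $\ell_J=C_0$, the function $y_T$ is $1$-Lipschitz for large $C_0$. By (4.6) and Lemma 4.2, every $\epsilon$-solution satisfies $|y_T(z)|>1$.

**Step 4: The random rotation.** Choose $(u_1,\dots,u_T)$ uniformly among orthonormal systems. Consider an algorithm that evaluates level $k$ fewer than $T$ times. We may assume that it makes exactly $T-1$ queries $x^1,\dots,x^{T-1}$ and outputs $x^T$. Write $z^t$ for the $z$-part of $x^t$. The other levels do not depend on the $u_v$.

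By (4.1) and (4.3), $f_k(x)$ is a fixed function of $x$ and the numbers $\psi_j(z)$. Let $f_k^{[t]}$ be obtained by replacing $y_v(z)$ with $0$ for all $v>t$. By Lemma 4.3, $f_k^{[t]}=f_k$ on the open set where $|y_v(z)|<1$ for all $v\ge t$. Their derivatives agree there as well.

Simulate the algorithm, answering query $t$ with $f_k^{[t]}$. In this run, $x^t$ depends only on the algorithm's random choices and on $u_1,\dots,u_{t-1}$. Given these, each $u_v$ with $v\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n'-T$. Chebyshev's inequality gives
$$\Pr\big(|y_v(z^t)|\ge1\big)\le\frac{4R^2}{(n'-T)\min_i\ell_i^2}.$$
For a suitable $n'\le\epsilon^{-C}$, the sum of these probabilities over $t\le v\le T$ is at most $1/4$.

Outside these events, induction on $t$ shows that the true run coincides with the simulated one. Moreover $|y_T(z^T)|<1$, so the output is not an $\epsilon$-solution. The failure probability, averaged over the family, is thus at least $3/4$, and some member has failure probability at least $3/4$. Finally, $T\ge Q>\epsilon^{-1-1/\alpha_k}/\log^C(1/\epsilon)$ for a suitable $C$. □

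## 4.5 Corollaries

At a feasible point, stationarity is the equation $E_M=0$. By Lemma 3.2, it involves derivatives of $f_k$ up to order $d_k$. That order is necessary.

**Corollary 4.1** For each $k$, there are two smooth problems satisfying AM1–AM3 that differ only in $f_k$ and have the same derivatives of order less than $d_k$ at the origin. The origin is a global solution of the first. It is feasible but not stationary for the second.

**Proof:** Use (4.3) with $J=0$, $r_0=1$, $W=0$ and $z\in\mathbb R$. Take $\phi=0$ for the first problem, and a small positive multiple of $\sin z$ for the second. Near the origin, a lift replaces $\psi$ by $\psi(\psi-2t)$, which raises the order of vanishing by one. After $d_k-1$ lifts, $\phi_k=O(\|x\|^{d_k})$. □

The construction also applies to the usual form of bilevel optimization.

**Corollary 4.2** Consider minimizing $V(z)=F(z,t^*(z))$, where $t^*(z)$ minimizes $G(z,\cdot)$. Let $G$ be $1$-strongly convex in $t$, with a bounded and Lipschitz Hessian. In the sense of Theorem 1.1(b), finding $z$ with $\|\nabla V(z)\|\le\epsilon$ requires $\epsilon^{-2}/\log^C(1/\epsilon)$ evaluations of $G$. This holds with derivatives of all orders available, with $V(0)-\inf V\le1$, and with a known $F$ whose derivatives of each positive order are bounded independently of $\epsilon$.

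**Proof:** Take $M=2$, $k=1$, two optimization levels, and $\sigma_1=3$. Put $G=t^2+\tilde\phi$ and $F=t+W$. For small $\lambda$ we have $\partial_t^2G\ge1$. Lemma 4.1 with $q(t)=t^2$ gives $V=\phi+W$. Steps 3 and 4 above now apply. □

So the additional derivative of the lower level assumed for the exponent $7/4$ in [8] cannot be dropped, even for higher-order methods.

# 5 Conclusions

Under AM1–AM3 with $\alpha_*\ge1$, the exponent of each level is determined by its own smoothness and the number of minimizations from that level onward. The architecture proposed in [1], with models built at different points and separate trust regions, attains all these exponents at once. The radii that achieve this have order $\epsilon^{1/\alpha_k}$.

Several questions remain.

- The upper and lower bounds differ by a polylogarithmic factor.
- When $\alpha_*<1$, the exponent of the total count is settled. Theorem 3.1 matches the lower bound at level $k$ only if $1/\alpha_*\le1+1/\alpha_k$.
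- The algorithm uses the orders $\sigma_k$, the bounds $L$ and $\mu$, and derivatives up to order $p_k$. We have not treated adaptive radii, lower-order information, inequality constraints, or the dependence of the constants on $M$.
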